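# A Short Proof of Convergence for Data-Driven Risk-Averse Two-Stage Stochastic Programs with ζ-Structure Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-averse two-stage stochastic program hedges against all distributions near a reference distribution built from data. The main theorem of Zhao and Guan states that, for five ζ-structure metrics, this program converges to the risk-neutral one as data accumulate. We give a short self-contained proof in their setting: a compact first-stage region, a bounded sample space, and a bounded second-stage cost that is continuous in the random parameter. The proof allows any radius tending to zero. It covers discrete distributions with the empirical reference, and arbitrary densities with a kernel reference (square-integrable kernel, usual bandwidth conditions). The lower bound uses only the center of the confidence set, and the upper bound uses only one decision. The optimal value and the true cost of the optimal solutions converge almost surely. The solutions approach the true optimal set if the true objective is lower semicontinuous. An example shows that this condition, unstated in the original, cannot be dropped.

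**Keywords:** stochastic program, ζ-structure probability metrics, distributional robustness, consistency

## 1 Introduction

In a two-stage stochastic program, a decision $x$ is taken before a random parameter $\xi\in\Omega$ is observed, and a second-stage cost $Q(x,\xi)$ is paid afterwards. If the true distribution $\mathbb P^*$ of $\xi$ were known, one would solve the risk-neutral problem

$$\text{(SP)}\qquad v=\inf_{x\in X}F(x),\qquad F(x)=c^Tx+\mathbb E_{\mathbb P^*}[Q(x,\xi)].\tag{1}$$

Suppose instead that only independent samples $\xi^1,\dots,\xi^M$ from $\mathbb P^*$ are available. Zhao and Guan [16] build a reference distribution $\mathbb P_M$ from the samples and surround it with the confidence set

$$\mathcal D_M=\{\mathbb P:\ d_\zeta(\mathbb P,\mathbb P_M)\le\theta_M\},\tag{2}$$

where $d_\zeta$ is one of five ζ-structure metrics. They then solve the risk-averse problem

$$\text{(RA-SP)}\qquad v_M=\inf_{x\in X}F_M(x),\qquad F_M(x)=c^Tx+\sup_{\mathbb P\in\mathcal D_M}\mathbb E_{\mathbb P}[Q(x,\xi)].\tag{3}$$

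Their main theorem says that the optimal value and solutions of (RA-SP) converge to those of (SP). It appears as Theorem 1 of [16] for discrete $\mathbb P^*$ and as Theorem 2 for continuous $\mathbb P^*$. We keep their standing assumptions, except that $X$ need not be convex.

**(A)** The set $X$ is nonempty and compact, $\Omega\subset\mathbb R^n$ is a bounded Borel set, $Q$ is bounded on $X\times\Omega$, and $Q(x,\cdot)$ is continuous for each $x$.

Let $x_M\in X$ be any decisions with $F_M(x_M)-v_M\to0$, for instance optimal solutions of (RA-SP). Convergence then consists of three statements.

- **(C1)** $v_M\to v$.
- **(C2)** $F(x_M)\to v$.
- **(C3)** If $F$ is lower semicontinuous, then the distance from $x_M$ to the optimal set of (SP) tends to zero. In particular, $x_M$ then converges to the optimal solution if there is only one.

By Fatou's lemma, $F$ is lower semicontinuous whenever $Q$ is lower semicontinuous in $x$. No such condition is stated in [16], but the conclusion of (C3) is false without one (Remark 3).

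The argument in [16] compares the five metrics and derives a rate for $d_\zeta(\mathbb P_M,\mathbb P^*)$ in each. The rates draw on large deviations, a transportation inequality, the Dvoretzky–Kiefer–Wolfowitz inequality, and a uniform limit theorem for kernel estimates [7]. The Helly–Bray theorem then gives $F_M(x)\to F(x)$ for each $x$. This leaves the exchange of limit and minimum to be justified. Moreover, one of the rates is incorrect (Remark 4).

The closest complete proof that we know is that of Mohajerin Esfahani and Kuhn [11, Theorem 3.6]. It treats Kantorovich balls around the empirical distribution and, unlike ours, allows unbounded supports. It bounds $v_M$ from above by applying Lipschitz majorants to one nearly optimal decision, and we borrow this step. It bounds $v_M$ from below by showing that $\mathcal D_M$ eventually contains $\mathbb P^*$. That step uses the concentration theorem of Fournier and Guillin [6] and requires radii that shrink slowly enough.

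Another approach controls the objective at all decisions at once. Bertsimas, Gupta and Kallus [1] assume equicontinuity in $x$. Sun and Xu [14] and Pichler and Xu [12] study stability under changes of the confidence set. Wang et al. [15] separate the convergence of the reference from the shrinkage of the set, as we do, and deduce uniform convergence of the objectives under compactness and continuity assumptions. Under (A), uniform convergence can fail (Remark 1). For $L^1$ balls [9] and density bands [3], the task is easier because every member of the set is close to $\mathbb P^*$ in total variation.

In this paper, we use the fact that closeness in total variation is needed only at the center of $\mathcal D_M$, whichever metric defines the set. Both reference distributions of [16] have this property for elementary reasons. The individual tools are classical, and our contributions are the following.

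1. We prove (C1)–(C3) under (A) for all five metrics, both reference distributions, and every radius $\theta_M\to0$. The whole proof consists of Lemmas 1–3 and Proposition 1. It needs no comparison between the metrics, no theory of weak convergence, no uniform law of large numbers in $x$, and no guarantee that $\mathbb P^*\in\mathcal D_M$.

2. In the continuous case, we replace the six hypotheses of [16] by a square-integrable kernel and the usual bandwidth condition. The only concentration result used is McDiarmid's inequality. It is not needed for convergence in probability, the mode in which [16] argues.

3. As a supplement, we give a short proof that the discretized bounds in [16, Theorems 3 and 4] converge, with an explicit gap. This part assumes that $Q$ is Lipschitz in $\xi$ uniformly in $x$. As in [16], it excludes the Total Variation metric and puts conditions on the grid and the reference density for the Uniform metric.

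Section 2 contains the deterministic part of the proof. Sections 3 and 4 treat the discrete and continuous cases, and Section 5 concludes.

## 2 ζ-Structure Probability Metrics

In this section, we recall the five metrics and isolate the one property of them that the proof needs. Adding a constant to $Q$ and rescaling the objective do not affect (C1)–(C3), so we assume $0\le Q\le1$ unless stated otherwise.

### 2.1 Definition

A family $\mathcal H$ of bounded Borel functions on $\Omega$ defines

$$d_\zeta(\mathbb P,\mathbb P')=\sup_{h\in\mathcal H}\big|\mathbb E_{\mathbb P}[h]-\mathbb E_{\mathbb P'}[h]\big|.$$

Let $\rho$ be a metric inducing the usual topology of $\Omega$, and let $\|h\|_L$ be the Lipschitz constant of $h$ with respect to $\rho$. The five families are as follows.

- **Kantorovich metric:** $\|h\|_L\le1$.
- **Fortet–Mourier metric:** $|h(\xi)-h(z)|\le\rho(\xi,z)\max\{1,\rho(\xi,a)^{p-1},\rho(z,a)^{p-1}\}$, for fixed $p\ge1$ and $a\in\Omega$.
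- **Total Variation metric:** $\|h\|_\infty\le1$.
- **Bounded Lipschitz metric:** $\|h\|_L+\|h\|_\infty\le1$.
- **Uniform (Kolmogorov) metric:** $h$ is the indicator of an orthant $\{\xi\le t\}$, $t\in\mathbb R^n$.

Whichever metric defines $\mathcal D_M$, we measure the error of its center by

$$\delta_M=\sup_{0\le\varphi\le1}\big(\mathbb E_{\mathbb P^*}[\varphi]-\mathbb E_{\mathbb P_M}[\varphi]\big),\tag{4}$$

where $\varphi$ ranges over Borel functions. Replacing $\varphi$ by $1-\varphi$ shows that $\delta_M$ also bounds the opposite difference.

### 2.2 A Common Property of the Metrics

**Lemma 1.** *Let $\mathcal H$ be any of the five families, and let $q:\Omega\to[0,1]$ be continuous. There are finite linear combinations $g_k$ of members of $\mathcal H$ such that $q\le g_k\le1$ and $g_k\to q$ pointwise.*

*Proof.* For the first four families, let
$$g_k(\xi)=\sup_{z\in\Omega}\{q(z)-k\rho(\xi,z)\}.$$
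This function is $k$-Lipschitz and lies between $q$ and $1$, so $g_k/(k+1)\in\mathcal H$. Points with $\rho(\xi,z)>1/k$ give negative values and do not affect the supremum.

For the Uniform metric, tile $\mathbb R^n$ by cubes $\prod_j(t_j,t_j+1/k]$. Let $g_k(\xi)$ be the supremum of $q$ over the points of $\Omega$ in the cube containing $\xi$. Only finitely many cubes meet $\Omega$. The indicator of each is $\prod_j(\mathbf 1\{\xi_j\le t_j+1/k\}-\mathbf 1\{\xi_j\le t_j\})$, which expands into a signed sum of members of $\mathcal H$.

In both cases, $g_k(\xi)$ lies between $q(\xi)$ and the supremum of $q$ over a ball shrinking to $\xi$. Continuity gives $g_k(\xi)\to q(\xi)$. □

The first construction is the Pasch–Hausdorff envelope. The second is the approximation by rectangles familiar from weak convergence (see [2]). We now reduce the main theorem to the statement $\delta_M\to0$.

**Proposition 1.** *Assume (A), with $0\le Q\le 1$. There is a nondecreasing function $r\ge0$, depending only on (SP) and the metric, with $r(\theta)\to0$ as $\theta\to0$, such that every reference distribution $\mathbb P_M$ and radius $\theta_M\ge0$ satisfy*

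$$F(x)\le F_M(x)+\delta_M\quad\text{for all }x\in X,\tag{5}$$

$$v_M\le v+\delta_M+r(\theta_M).\tag{6}$$

*Consequently, (C1)–(C3) hold whenever $\delta_M\to0$ and $\theta_M\to0$.*

*Proof.* Since $\mathbb P_M\in\mathcal D_M$, we have $F_M(x)\ge c^Tx+\mathbb E_{\mathbb P_M}[Q(x,\xi)]\ge F(x)-\delta_M$. This is (5).

For (6), let $\epsilon>0$ and choose $x$ with $F(x)<v+\epsilon$. By Lemma 1 and bounded convergence, there is a finite sum $g=\sum_ja_jh_j$ with $h_j\in\mathcal H$ such that
$$Q(x,\cdot)\le g\le1\qquad\text{and}\qquad c^Tx+\mathbb E_{\mathbb P^*}[g]<v+\epsilon.$$
Put $C_\epsilon=\sum_j|a_j|$. Every $\mathbb P\in\mathcal D_M$ satisfies
$$\mathbb E_{\mathbb P}[Q(x,\xi)]\le\mathbb E_{\mathbb P}[g]\le\mathbb E_{\mathbb P_M}[g]+C_\epsilon\theta_M\le\mathbb E_{\mathbb P^*}[g]+\delta_M+C_\epsilon\theta_M.$$
Hence $v_M\le F_M(x)\le v+\delta_M+\epsilon+C_\epsilon\theta_M$. This proves (6) with $r(\theta)=\inf_{\epsilon>0}(\epsilon+C_\epsilon\theta)$, which tends to zero with $\theta$.

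If $\delta_M\to0$ and $\theta_M\to0$, then (5) and (6) give
$$v\le F(x_M)\le F_M(x_M)+\delta_M=v_M+o(1)\le v+o(1).$$
This proves (C1) and (C2). If $F$ is lower semicontinuous, every cluster point $\bar x$ of $(x_M)$ has $F(\bar x)\le v$ and is therefore optimal. Since $X$ is compact, (C3) follows. □

**Remark 1.** The reverse of (5) need not hold uniformly in $x$, even asymptotically. Take $X=\Omega=[0,1]$, $c=0$, and let $\mathbb P^*=\mathbb P_M$ be the point mass at $0$. Set $Q(0,\xi)=0$ and $Q(x,\xi)=\min\{1,\xi/x\}$ for $x>0$. Then $F\equiv0$. A Kantorovich ball of radius $\theta_M\in(0,1]$ contains the point mass at $\theta_M$, so $F_M(\theta_M)=1$.

**Remark 2.** If $Q\ge0$ is lower semicontinuous in $x$, then (C1) and (C3) need $Q(x,\cdot)$ to be bounded only for each fixed $x$. The proof of (6) uses one decision at a time and still gives $\limsup v_M\le v$. Along any subsequence with $x_M\to\bar x$, the proof of (5) applied to $\min\{Q,B\}$, together with Fatou's lemma, gives
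$$\liminf v_M\ge c^T\bar x+\mathbb E_{\mathbb P^*}[\min\{Q(\bar x,\xi),B\}].$$
The right side increases to $F(\bar x)\ge v$ as $B\to\infty$, and both claims follow.

## 3 Discrete Case

In this section, $\mathbb P^*$ is concentrated on finitely or countably many scenarios $z_j\in\Omega$, with probabilities $p_j$.

### 3.1 Reference Distribution

The reference $\mathbb P_M$ is the empirical distribution. It gives $z_j$ the mass $p_j^M=\#\{i\le M:\xi^i=z_j\}/M$. Since $0\le\varphi\le1$ in (4),

$$\delta_M\le Z_M:=\sum_j(p_j-p_j^M)^+.\tag{7}$$

### 3.2 Convergence Analysis

The following argument is Scheffé's [13].

**Lemma 2.** *The quantity $Z_M$ in (7) tends to zero almost surely.*

*Proof.* By the strong law of large numbers, almost surely $p_j^M\to p_j$ for all $j$. The $j$-th term of (7) is at most $p_j$, so dominated convergence applies. □

**Theorem 1.** *Assume (A). Let $\mathbb P^*$ be discrete, let $\mathbb P_M$ be the empirical distribution, and let $\theta_M\to0$. For each of the five metrics, almost surely $v_M\to v$ and $F(x_M)\to v$. If $F$ is lower semicontinuous, the distance from $x_M$ to the optimal set of (SP) also tends to zero almost surely.*

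*Proof.* Combine (7), Lemma 2 and Proposition 1. □

**Remark 3.** Lower semicontinuity cannot be dropped from the last statement. Let $X=[0,1]$, $c=0$, and let $\mathbb P^*$ be uniform on $\Omega=\{-1,1\}$. Consider the bounded, unnormalized cost
$$Q(0,\xi)=1,\qquad Q(1,\xi)=\xi,\qquad Q(x,\xi)=x^2+(1-x)\xi\quad(0<x<1).$$
The unique solution of (SP) is $x=1$. Let $\theta_M>0$ and $t_M=\max_{\mathbb P\in\mathcal D_M}\mathbb E_{\mathbb P}[\xi]$. With probability at least $1/2$ the sample mean is nonnegative, and then $0<t_M\le1$. On this event,
$$F_M(0)=1,\qquad F_M(1)=t_M,\qquad F_M(x)=x^2+(1-x)t_M\quad(0<x<1).$$
The unique solution of (RA-SP) is then $t_M/2\le1/2$. The solutions therefore fail to converge to $1$, even in probability.

**Remark 4.** Proposition 3 of [16], on which the original proof relies, asserts for the Kantorovich metric that
$$\Pr\{d_\zeta(\mathbb P_M,\mathbb P^*)\le\epsilon\}\ge1-\exp\big(-\epsilon^2M/(2\operatorname{diam}(\Omega)^2)\big).$$
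This is false. Let $\mathbb P^*$ be uniform on $2M$ points at mutual distance one. The indicator of the observed points is $1$-Lipschitz, so $d_\zeta(\mathbb P_M,\mathbb P^*)\ge1/2$ for every sample. For $\epsilon=1/4$, the left side is zero and the right side is positive. The radii derived from this bound do tend to zero, so Theorem 1 still applies to them.

## 4 Continuous Case

In this section, $\mathbb P^*$ has a density $f$, extended by zero outside $\Omega$. We assume no regularity of $f$.

### 4.1 Reference Distribution

Let $K$ be a probability density on $\mathbb R^n$ and let $b_M>0$ be a bandwidth. The kernel estimate is

$$f_M(z)=\frac1{Mb_M^n}\sum_{i=1}^MK\Big(\frac{z-\xi^i}{b_M}\Big).$$

We use one hypothesis, which follows from (H3) and (H6) of [16].

**(H)** $\|K\|_2<\infty$, $b_M\to0$, and $Mb_M^n\to\infty$.

In [16], $f_M$ is treated as a density on $\Omega$. A kernel may place some mass outside $\Omega$, and we allow this mass to be returned to $\Omega$ in any way, for example by renormalization. Thus $\mathbb P_M$ is any distribution on $\Omega$ with $\mathbb P_M(A)\ge\int_Af_M$ for all Borel sets $A\subset\Omega$. If no mass escapes, it is the distribution with density $f_M$. From (4),

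$$\delta_M\le Z_M:=\int_\Omega(f-f_M)^+\,dz.\tag{8}$$

### 4.2 Convergence Analysis

We use McDiarmid's inequality [10] in the following form. Suppose $Z$ is a measurable function of $M$ independent variables, and changing any one of them changes $Z$ by at most $1/M$. Then

$$\Pr\{Z\ge\mathbb E[Z]+t\}\le e^{-2Mt^2}\qquad(t>0).\tag{9}$$

The $L^1$ consistency of kernel estimates for arbitrary densities, and the use of (9) for it, can be found in the work of Devroye [4, 5]. On a bounded set the proof is short, and we give it in full.

**Lemma 3.** *Under (H), the quantity $Z_M$ in (8) tends to zero in mean and almost surely.*

*Proof.* Write $b=b_M$, and let $V(\Omega)$ be the volume of $\Omega$. We have $\mathbb E[f_M(z)]=\int K(u)f(z-bu)\,du$. By independence,
$$\int\operatorname{Var}f_M(z)\,dz\le\frac1{Mb^{2n}}\,\mathbb E\int K\Big(\frac{z-\xi^1}{b}\Big)^2dz=\frac{\|K\|_2^2}{Mb^n}.$$
Bound $(f-f_M)^+$ by $|f-\mathbb E[f_M]|+|\mathbb E[f_M]-f_M|$, and apply the Cauchy–Schwarz inequality to the second term. This gives

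$$\mathbb E[Z_M]\le\int K(u)\,\|f-f(\cdot-bu)\|_1\,du+\|K\|_2\sqrt{\frac{V(\Omega)}{Mb^n}}.\tag{10}$$

The integrand is at most $2K(u)$, and it tends to zero for each $u$ because translation is continuous in $L^1$. The last term tends to zero by (H). Hence $\mathbb E[Z_M]\to0$.

Replacing one sample subtracts from $f_M$ a nonnegative function of integral $1/M$ and adds another. The subtraction raises $Z_M$ by at most $1/M$, and the addition lowers it by at most $1/M$. Thus (9) applies, and the Borel–Cantelli lemma gives $Z_M\to0$ almost surely. □

**Theorem 2.** *Assume (A) and (H). Let $\mathbb P^*$ have a density, let $\mathbb P_M$ be as in Section 4.1, and let $\theta_M\to0$. For each of the five metrics, almost surely $v_M\to v$ and $F(x_M)\to v$. If $F$ is lower semicontinuous, the distance from $x_M$ to the optimal set of (SP) also tends to zero almost surely.*

*Proof.* Combine (8), Lemma 3 and Proposition 1. □

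This completes the proof of the main theorem. The same inequalities also quantify the value of data.

**Corollary 1.** *In the setting of Theorem 1 or 2, with $0\le Q\le1$, let $t>0$. With probability at least $1-e^{-2Mt^2}$,*
$$|v_M-v|\le\mathbb E[Z_M]+t+r(\theta_M).$$
*Here $\mathbb E[Z_M]\to0$. It satisfies (10) in the continuous case, and it is at most $\frac12\sqrt{N/M}$ if there are $N$ scenarios.*

*Proof.* By (5) and (6), $|v_M-v|\le Z_M+r(\theta_M)$. One sample changes the sum in (7) by at most $1/M$, so (9) applies in both cases. In the discrete case, $\mathbb E[Z_M]\to0$ by Lemma 2 and bounded convergence. With $N$ scenarios,
$$\mathbb E[Z_M]=\tfrac12\sum_j\mathbb E|p_j-p_j^M|\le\tfrac12\sum_j\sqrt{p_j/M}\le\tfrac12\sqrt{N/M}.\qquad\square$$

### 4.3 Solution Approach

We finally treat the bounds by which [16] solves (RA-SP) for fixed data. Theorems 1 and 2 do not depend on this subsection. Fix $\mathbb P_M$ and $\theta=\theta_M>0$. Let $\rho$ be the Euclidean distance, and assume that $Q(x,\cdot)$ is $L$-Lipschitz with $L$ independent of $x$.

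Enclose $\Omega$ in a half-open cube of edge $\ell$ and divide it into $S^n$ cells $\prod_j[t_j,t_j+\ell/S)$. In each cell that meets $\Omega$, choose a grid point belonging to $\Omega$. Let $T$ send each point to the grid point of its cell, and let $T\mathbb P$ be the image of $\mathbb P$ under $T$. Then
$$|Q(x,\xi)-Q(x,T\xi)|\le\Delta_S:=L\sqrt n\,\ell/S.$$

**Lemma 4.** *In each case below, every distribution $\mathbb P$ on $\Omega$ satisfies*

$$d_\zeta(T\mathbb P_M,\mathbb P_M)\le\epsilon_S,\qquad d_\zeta(T\mathbb P,T\mathbb P_M)\le d_\zeta(\mathbb P,\mathbb P_M)+2\epsilon_S.\tag{11}$$

- *For the Kantorovich, Bounded Lipschitz and Fortet–Mourier metrics, take $\epsilon_S=\Lambda\sqrt n\,\ell/S$. Here $\Lambda=1$ for the first two, and $\Lambda=\max\{1,\operatorname{diam}(\Omega)^{p-1}\}$ for the third.*
- *For the Uniform metric, suppose that the grid points are the lower corners of the cells and that $\mathbb P_M$ has a density bounded by $\Gamma$. Take $\epsilon_S=n\Gamma\ell^n/S$.*

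*Proof.* In the first case, every $h\in\mathcal H$ is $\Lambda$-Lipschitz, so $|h(\xi)-h(T\xi)|\le\epsilon_S$. Hence $d_\zeta(T\mathbb P,\mathbb P)\le\epsilon_S$ for all $\mathbb P$, which gives both inequalities.

In the second case, $\{T\xi\le t\}$ differs from $\{\xi\le t\}$ only within $n$ slabs, each of volume at most $\ell^n/S$. This gives the first inequality. The set $\{T\xi\le t\}$ has the form $\{\xi\in\Omega:\xi_j<t_j'\text{ for all }j\}$, so it is an increasing union of sets $\{\xi\le s\}$. Thus $T$ does not increase the Uniform distance, which gives the second. □

For $n\ge2$, the smaller value $\Gamma(\ell/S)^n$ in [16, Lemma 9] is not valid. Rounding the uniform distribution on $[0,1)^n$ puts mass $1/S$ on $\{\xi_1\le0\}$.

Define
$$\Phi_S(x,s)=c^Tx+\sup\{\mathbb E_{\mathbb W}[Q(x,\xi)]:\ \mathbb W\text{ is a distribution on the grid},\ d_\zeta(\mathbb W,T\mathbb P_M)\le s\}.$$
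The bounding objectives of [16] are
$$H_S^-(x)=\Phi_S(x,\theta-\epsilon_S),\qquad H_S^+(x)=\Phi_S(x,\theta+2\epsilon_S)+\Delta_S.$$
Let $v_S^-$ and $v_S^+$ be their infima over $X$. We compare them by mixing a distribution with the center of the ball, a standard device (see [12] and [8, Lemma 6.16]).

**Theorem 3.** *Assume (A), with $0\le Q\le1$ and $Q(x,\cdot)$ $L$-Lipschitz for every $x$. In either case of Lemma 4, let $\epsilon_S\le\theta$ and put $\gamma_S=\Delta_S+3\epsilon_S/\theta$. Then*
$$v_S^-\le v_M\le v_S^+\le v_S^-+\gamma_S,$$
*so both bounds converge to $v_M$ at rate $O(1/S)$. Every minimizer of $H_S^-$ or $H_S^+$ is $\gamma_S$-optimal for (RA-SP). If $Q$ is lower semicontinuous in $x$, these minimizers approach the optimal set of (RA-SP) as $S\to\infty$.*

*Proof.* We show that $H_S^-\le F_M\le H_S^+\le H_S^-+\gamma_S$ on $X$.

By the first part of (11) and the triangle inequality, every $\mathbb W$ admissible for $H_S^-$ lies in $\mathcal D_M$. This gives the first inequality.

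If $\mathbb P\in\mathcal D_M$, then $T\mathbb P$ is admissible for $H_S^+$ by the second part of (11). Its expected cost differs from that of $\mathbb P$ by at most $\Delta_S$. This gives the second inequality.

Let $\mathbb W$ be admissible for $H_S^+$, and put $\lambda=3\epsilon_S/(\theta+2\epsilon_S)\le1$. The mixture $(1-\lambda)\mathbb W+\lambda T\mathbb P_M$ lies within $(1-\lambda)(\theta+2\epsilon_S)=\theta-\epsilon_S$ of $T\mathbb P_M$. Its expected cost differs from that of $\mathbb W$ by at most $\lambda\le3\epsilon_S/\theta$. This gives the third inequality.

Taking infima yields the bounds on the values. A minimizer $x$ of either bounding objective has $F_M(x)\le H_S^+(x)\le v_S^-+\gamma_S\le v_M+\gamma_S$. If $Q$ is lower semicontinuous in $x$, then $F_M$ is a supremum of lower semicontinuous functions and is itself lower semicontinuous. Every cluster point of the minimizers is then optimal, and compactness of $X$ finishes the proof. □

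## 5 Conclusion

Under (A) and for radii tending to zero, the convergence of (RA-SP) to (SP) follows from two inequalities. The center of the confidence set gives a lower bound at every decision, and one majorant at one nearly optimal decision gives an upper bound. The only statistical input is convergence of the center in total variation. This holds for the empirical distribution in the discrete case and, under (H), for the kernel estimate in the continuous case. The optimal values and the true costs of the solutions converge without any regularity in $x$. The solutions approach the optimal set when the true objective is lower semicontinuous.
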